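\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dG}{\delta_{\mathrm{Gaussian}}}
\newcommand{\dI}{\delta_{\mathrm{infinite}}}

\begin{document}

\title{A Short Exact Privacy Analysis of the\\ Gaussian Sparse Histogram Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karrer, Kifer, Wilkins and Zhang expressed the exact $\epsilon,\delta$ curve of the Gaussian sparse histogram mechanism as a maximum of three terms. We give a short, self-contained proof of their theorem, including exactness. All three terms come from one inequality between the probabilities of an output set under two neighboring datasets. By a separate argument, we show that their formula always equals the larger of two numbers: the $\delta$ of the Gaussian mechanism and the $\delta$ due to thresholding.
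\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a search engine wants to publish how many users issued each query. There are too many possible queries to add noise to all of their counts. The \emph{Gaussian sparse histogram mechanism} (GSHM) discards the counts below a threshold $\tau$, adds Gaussian noise to the others, and publishes those that reach a second threshold $\tau^*$. A user can then be detected in two ways. She shifts some noisy counts, and she may lift other counts from $\tau-1$ to $\tau$, so that rows appear which could not appear without her.

Karrer, Kifer, Wilkins and Zhang \cite[Theorem 5.4]{kkwz} determined the exact joint cost of these effects by a case analysis of privacy loss random variables. Here we compare probabilities directly. The two effects turn an output probability $\Phi(z)$ into a probability of at least $\beta\,\Phi(z-\mu)$, where $\mu$ bounds the shift and $\beta$ is the chance that no new row appears. Their theorem follows by substituting this bound into the definition of differential privacy.

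This paper makes two contributions:
\begin{itemize}
\item We reprove the theorem of \cite{kkwz} at full strength (Theorem~\ref{th:main}). The complete proof is in Appendices~\ref{app:np}--\ref{app:main} and invokes no result from the privacy literature.
\item We reduce its formula to a closed form (Theorem~\ref{th:max}). This is an additional result and is not used in the proof of Theorem~\ref{th:main}.
\end{itemize}

Sections~\ref{sec:background} and~\ref{sec:gshm} give the background and the mechanism, with notation collected in Table~\ref{tab:notation}. Section~\ref{sec:related} discusses earlier analyses. Section~\ref{sec:analysis} contains our results, Section~\ref{sec:case} revisits the case study of \cite{kkwz}, and Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\centering
\begin{tabular}{|l||c||l|}\hline
Data & $X,\ X_{-j}$ & A dataset, with and without user $j$\\
 & $C_u$ & Largest number of groups containing one user\\\hline
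Parameters & $\tau,\ \tau^*$ & Thresholds for true and noisy counts\\
 & $\sigma^2,\ \Sigma$ & Noise (co)variance for the count and the other columns\\\hline
Privacy analysis & $a_=$ & Number of counts that $j$ lifts from $\tau-1$ to $\tau$\\
 & $a_+$ & $C_u-a_=$\\
 & $p$ & Probability that a row with count $\tau$ is suppressed\\
 & $\mu(a)$ & Bound on the standardized shift of $a$ rows\\\hline
\end{tabular}
\caption{Notation, following \cite{kkwz} where possible.}\label{tab:notation}
\end{table}

\section{Background}\label{sec:background}

Datasets are finite. We write $X_{-j}$ for $X$ with all records of user $j$ deleted, and call these two datasets \emph{neighbors}, in either order. All sets below are measurable.

\begin{definition}[Approximate differential privacy \cite{dkmmn}]\label{def:dp}
For $\epsilon\ge0$, a mechanism $M$ is $(\epsilon,\delta)$-DP if $\Prob(M(X)\in S)\le e^\epsilon\,\Prob(M(X')\in S)+\delta$ for all neighbors $X,X'$ and all output sets $S$.
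\end{definition}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use two classical facts. The first is the Gaussian case of the Neyman--Pearson lemma \cite{np}, whose proof is recalled in Appendix~\ref{app:np}.

\begin{lemma}[Gaussian shift]\label{lem:np}
Let $Z$ be a standard Gaussian vector, let $\|v\|\le\mu$, and let $z\in[-\infty,\infty]$. If $\Prob(Z\in T)=\Phi(z)$, then $\Prob(Z+v\in T)\ge\Phi(z-\mu)$.
\end{lemma}

The second concerns the privacy curve of the Gaussian mechanism \cite{bw,drs}. For $\mu>0$ and $t\in\R$,
\begin{equation}\label{eq:f}
f(\mu,t):=\Phi\Big(\frac\mu2-\frac t\mu\Big)-e^t\,\Phi\Big(-\frac\mu2-\frac t\mu\Big)
=\max_{z}\big[\Phi(z)-e^t\,\Phi(z-\mu)\big].
\end{equation}
Indeed, the bracket has derivative $\phi(z)(1-e^{t+\mu z-\mu^2/2})$, which passes from positive to negative at $z=\mu/2-t/\mu$.

\section{Gaussian sparse histogram mechanism}\label{sec:gshm}

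The setting is that of \cite{kkwz}. Records fall into disjoint groups $G_i$, possibly infinitely many. Each user has at most one record per group and at most $C_u\ge1$ records in all. The records of $X$ in $G_i$ determine a row
\[
q_i(X)=\big(C(X,G_i),\,A(X,G_i)\big)\in\R\times\R^{m-1},
\]
where $C$ is their number and $A$ is an arbitrary aggregate, absent if $m=1$.

Fix an integer $\tau\ge1$, a real $\tau^*>\tau$, a scale $\sigma>0$ and a positive definite matrix $\Sigma$.\footnote{Integrality of $\tau$ is implicit in \cite{kkwz}. For a real threshold applied to the nonempty groups, replace $\tau$ by $\max(1,\lceil\tau\rceil)$ throughout. This leaves the mechanism unchanged, and our proofs never use $\tau^*>\tau$.} The mechanism $M$ adds independent $N(0,\Gamma)$ noise to each row, where $\Gamma=\mathrm{diag}(\sigma^2,\Sigma)$. It releases the noisy row if the true count is at least $\tau$ and the noisy count is at least $\tau^*$. Otherwise it suppresses the row.

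Let $\mu_o<\infty$ be the supremum of $\|\Sigma^{-1/2}(A(X,G_i)-A(X',G_i))\|$ over groups and neighbors, with $\mu_o=0$ if $m=1$. Put
\[
p=\Phi\Big(\frac{\tau^*-\tau}{\sigma}\Big),\qquad \mu(a)=\sqrt{\frac a{\sigma^2}+a\mu_o^2}.
\]

\section{Related work}\label{sec:related}

Thresholded histograms were used for search logs by Korolova et al.~\cite{korolova} and for SQL queries by Wilson et al.~\cite{wilson}. For Gaussian noise and $m=\tau=1$, the report \cite{google} proves $(\epsilon,\dG+\dI)$-DP, where
\[
\dG=f(\mu(C_u),\epsilon),\qquad \dI=1-p^{C_u}.
\]
Karrer et al.~\cite{kkwz} call this ``add the deltas'' and replace it by an exact formula. Their analysis has since been adapted to correlated noise \cite{lr} and to adaptive queries \cite{lumberjack}.

Theirs is the only complete proof of the exact formula that we know. It starts from Balle and Wang's characterization of privacy by privacy loss random variables (PLRVs) \cite{bw}. It splits two PLRVs into four, one of which can be infinite, and evaluates them in two cases and for both orders of the neighbors. It then proves a post-processing inequality for PLRVs, applies the analytic Gaussian mechanism theorem at possibly negative $\epsilon$, and differentiates to obtain monotonicity in $\mu$.

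Two ideas in our proof come from earlier work. The first is to single out the event that no new row appears, as in \cite{gopi,kkwz,rogers}. The second is to view privacy as a constraint on the two error probabilities of a test, for which we follow Dong, Roth and Su \cite{drs}. The closest combination of the two is due to Ganev et al.~\cite[Appendix B.2]{ganev}. Using Blackwell's theorem, they dominate Gaussian thresholding by the product of a Gaussian pair and a Bernoulli pair. Lemma~\ref{lem:key} is a bound of this kind. We prove it directly, and we retain the fact that the two factors compete for the same $C_u$ groups, which exactness requires.

\section{Privacy analysis}\label{sec:analysis}

Proofs for this section are in the Appendix. Given a dataset $X$, a user $j$ and an output set $S$, write
\[
x=\Prob(M(X_{-j})\in S),\qquad y=\Prob(M(X)\in S),
\]
and call such a pair $(x,y)$ \emph{attainable}. Let $a_=$ be the number of groups with count $\tau-1$ in $X_{-j}$ and $\tau$ in $X$. For each value of $a_=$, abbreviate
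\[
a_+=C_u-a_=,\qquad \beta=p^{a_=},\qquad \mu=\mu(a_+).
\]
The analysis rests on one inequality and its sharpness.

\begin{lemma}[Lower bound]\label{lem:key}
If $x=\Phi(z)$ with $z\in[-\infty,\infty]$, then $y\ge\beta\,\Phi(z-\mu)$.
\end{lemma}

\begin{lemma}[Sharpness]\label{lem:sharp}
Suppose there are at least $C_u$ groups, with no bound on their counts. If $m>1$, let $A(X,G_i)=C(X,G_i)\,w$ for a vector $w$ with $\|\Sigma^{-1/2}w\|=\mu_o$. Then $(1,p^{C_u})$ is attainable. For all $0\le a_=<C_u$ and $z\in\R$, the pair $(\Phi(z),\beta\,\Phi(z-\mu))$ is a limit of attainable pairs.
\end{lemma}

Substituting these into Definition~\ref{def:dp} gives the main theorem.

\begin{theorem}[Theorem 5.4 of \cite{kkwz}]\label{th:main}
Let $\epsilon\ge0$, and put $\epsilon_2=\epsilon-\log\beta$ and $\epsilon_3=\epsilon+\log\beta$. The GSHM is $(\epsilon,\delta)$-DP whenever $\delta$ is at least
\begin{equation}\label{eq:main}
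\delta^*=\max\bigg[\,1-p^{C_u},\quad
\max_{\substack{a_++a_==C_u\\ a_+>0}}\big(1-\beta+\beta f(\mu,\epsilon_2)\big),\quad
\max_{\substack{a_++a_==C_u\\ a_+>0}}f(\mu,\epsilon_3)\bigg].
\end{equation}
The bound is exact: for every choice of the parameters, no smaller $\delta$ is valid for the groups and aggregate of Lemma~\ref{lem:sharp}.
\end{theorem}

The steps listed in Section~\ref{sec:related} are not needed, for the following reasons. Only a lower bound on $y$ is required, so outputs of infinite privacy loss can simply be discarded. The bound holds for every $S$, so taking complements handles the other order of the neighbors. Post-processing amounts to taking a preimage of $S$. Finally, the only monotonicity in $\mu$ that we use is that of $\Phi(z-\mu)$.

Karrer et al.\ also prove that $\max(\dI,\dG)\le\delta^*<\dI+\dG$. They show that the lower bound is an equality when $C_u=1$, and observe that it often is for realistic parameters. In fact it always is. To our knowledge this has not been shown before.

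\begin{theorem}[Take the larger delta]\label{th:max}
For all parameters and all $\epsilon\ge0$,
\[
\delta^*=\max(\dI,\dG).
\]
Hence, for $0<\delta<1$, we have $\delta^*\le\delta$ if and only if
\begin{equation}\label{eq:calibrate}
f(\mu(C_u),\epsilon)\le\delta\qquad\text{and}\qquad \tau^*-\tau\ge\sigma\,\Phi^{-1}\big((1-\delta)^{1/C_u}\big).
\end{equation}
\end{theorem}

\section{Case study on URL dataset}\label{sec:case}

Theorem~\ref{th:max} accounts for the numerical findings of \cite[Section 6]{kkwz} on the Facebook URL Shares dataset, where $C_u=51{,}914$ and $m=\tau=1$.

Their first scenario fixes $\delta=10^{-5}$. By Equation~\ref{eq:calibrate}, the least threshold is $\tau^*\approx1+6.26\,\sigma$ for every feasible $\sigma$. At $\sigma=2228$ this is about $13{,}948$, the value they report.

Their second scenario fixes $\dI=10^{-8}$. By Theorem~\ref{th:max}, adding the deltas overstates $\delta^*$ by the factor $1+\min(\dI,\dG)/\max(\dI,\dG)$. For $\dG=10^{-8},10^{-7},10^{-6}$ this is $2$, $1.1$ and $1.01$, again as they report.

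\section{Conclusion}\label{sec:conclusion}

The exact privacy curve of the GSHM follows from the single inequality $y\ge\beta\,\Phi(\Phi^{-1}(x)-\mu)$ and an example showing that it is sharp. The curve also has a closed form, so the noise and the threshold can each be calibrated to the whole of $\delta$. As in \cite{kkwz}, exactness refers to the worst case over aggregates and groups. A particular aggregate, or a bound on the counts, may allow a smaller $\delta$.

\begin{thebibliography}{99}
\small
\bibitem{bw} B.~Balle and Y.-X.~Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. \emph{ICML}, 2018.
\bibitem{drs} J.~Dong, A.~Roth and W.~J.~Su. Gaussian differential privacy. \emph{J. Royal Statistical Society B} 84(1), 2022.
\bibitem{dkmmn} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov and M.~Naor. Our data, ourselves: privacy via distributed noise generation. \emph{EUROCRYPT}, 2006.
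\bibitem{ganev} G.~Ganev, V.~Doroshenko, A.~Ganesh, J.~F.~Gomez, R.~McKenna and B.~Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249, 2026.
\bibitem{google} Google Anonymization Team. Delta for thresholding. Technical report, 2020.
\bibitem{gopi} S.~Gopi, P.~Gulhane, J.~Kulkarni, J.~H.~Shen, M.~Shokouhi and S.~Yekhanin. Differentially private set union. \emph{ICML}, 2020.
\bibitem{kkwz} B.~Karrer, D.~Kifer, A.~Wilkins and D.~Zhang. Exact privacy analysis of the Gaussian sparse histogram mechanism. \emph{J. Privacy and Confidentiality} 14(1), 2024. Numbering follows arXiv:2202.01100.
\bibitem{korolova} A.~Korolova, K.~Kenthapadi, N.~Mishra and A.~Ntoulas. Releasing search queries and clicks privately. \emph{WWW}, 2009.
\bibitem{lumberjack} C.~J.~Lebeda, D.~Erb, T.~Cebere and A.~Bellet. Lumberjack: better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756, 2026.
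\bibitem{lr} C.~J.~Lebeda and L.~Retschmeier. The correlated Gaussian sparse histogram mechanism. \emph{FORC}, 2025.
\bibitem{np} J.~Neyman and E.~S.~Pearson. On the problem of the most efficient tests of statistical hypotheses. \emph{Phil. Trans. Royal Society A} 231, 1933.
\bibitem{rogers} R.~Rogers. A unifying privacy analysis framework for unknown domain algorithms in differential privacy. arXiv:2309.09170, 2023.
\bibitem{sampford} M.~R.~Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statistics} 24(1), 1953.
\bibitem{wilson} R.~J.~Wilson, C.~Y.~Zhang, W.~Lam, D.~Desfontaines, D.~Simmons-Marengo and B.~Gipson. Differentially private SQL with bounded user contribution. \emph{PoPETs}, 2020.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Lemma~\ref{lem:np}: Gaussian shift}\label{app:np}

The claim is immediate if $v=0$, and also if $z=\pm\infty$, since the laws of $Z$ and $Z+v$ have the same null sets. Otherwise, the half-space $H=\{\zeta:\langle\zeta,v\rangle\le z\|v\|\}$ satisfies
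\begin{equation}\label{eq:half}
\Prob(Z\in H)=\Phi(z),\qquad \Prob(Z+v\in H)=\Phi(z-\|v\|).
\end{equation}
The density of $Z+v$ relative to $Z$ is $\rho(\zeta)=e^{\langle\zeta,v\rangle-\|v\|^2/2}$, and $H=\{\rho\le c\}$ for a constant $c$. Thus $(\mathbf 1_T-\mathbf 1_H)(\rho-c)\ge0$ everywhere. Integrating against the law of $Z$ gives $\Prob(Z+v\in T)\ge\Prob(Z+v\in H)\ge\Phi(z-\mu)$. \qed

\subsection{Lemma~\ref{lem:key}: Lower bound}\label{app:key}

Let $I$ be the finite set of groups with count at least $\tau$ in $X_{-j}$. Write the noise in row $i\in I$ as $\Gamma^{1/2}Z_i$, so that $Z=(Z_i)_{i\in I}$ is standard Gaussian. Then $M(X_{-j})=h(Z)$, where $h(\zeta)$ releases those rows $q_i(X_{-j})+\Gamma^{1/2}\zeta_i$, $i\in I$, whose first entry is at least $\tau^*$.

Put $v_i=\Gamma^{-1/2}(q_i(X)-q_i(X_{-j}))$ for $i\in I$. User $j$ belongs to at most $a_+$ groups of $I$, so $\|v\|\le\mu$.

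Outside $I$, the only rows that $M(X)$ can release are the $a_=$ rows that $j$ lifts to $\tau$. The event $E$ that all of these are suppressed has probability $\beta$ and is independent of $Z$. On $E$ we have $M(X)=h(Z+v)$. The set $T=h^{-1}(S)$ satisfies $\Prob(Z\in T)=x=\Phi(z)$, so Lemma~\ref{lem:np} gives
\begin{equation}\label{eq:key}
y\ \ge\ \Prob(E)\,\Prob(Z+v\in T)\ \ge\ \beta\,\Phi(z-\mu).
\end{equation}
This is the claim. \qed

\subsection{Lemma~\ref{lem:sharp}: Sharpness}\label{app:sharp}

Place $j$ in $C_u$ groups. Give $a_=$ of these groups $\tau-1$ further users each, and give the other $a_+$ groups $n\ge\tau$ further users each. All further users are distinct, and there are no other records. If $a_==C_u$, the set $S$ consisting of the empty output gives $(x,y)=(1,p^{C_u})$.

Otherwise, use the notation of Appendix~\ref{app:key}. The vector $v$ does not depend on $n$, and $\|v\|=\mu>0$. Let $K_n$ be the set of $\zeta$ for which $h(\zeta)$ releases every row of $I$. These sets increase to the whole space as $n\to\infty$. Take $S=h(H\cap K_n)$, with $H$ as in Equation~\ref{eq:half}. An output that releases every row of $I$ determines $\zeta$, so $T=H\cap K_n$. Moreover, $M(X)\in S$ implies $E$, so the first inequality in Equation~\ref{eq:key} is an equality. Therefore
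\[
x=\Prob(Z\in H\cap K_n)\to\Phi(z),\qquad y=\beta\,\Prob(Z+v\in H\cap K_n)\to\beta\,\Phi(z-\mu)
\]
as $n\to\infty$. \qed

\subsection{Theorem~\ref{th:main}}\label{app:main}

Apply Definition~\ref{def:dp} to the complement of $S$ for one order of the neighbors, and to $S$ for the other. This shows that $M$ is $(\epsilon,\delta)$-DP if and only if every attainable pair satisfies
\[
D(x,y):=\max\big\{1-y-e^\epsilon(1-x),\ \ x-e^\epsilon y\big\}\le\delta.
\]
Consider $D$ on the curve $(x,y)=(\Phi(z),\beta\,\Phi(z-\mu))$. If $a_+>0$, its two entries are
\[
1-\beta+\beta\big[\Phi(\mu-z)-e^{\epsilon_2}\Phi(-z)\big]\qquad\text{and}\qquad \Phi(z)-e^{\epsilon_3}\Phi(z-\mu).
\]
By Equation~\ref{eq:f}, with $\mu-z$ in place of $z$ for the first entry, their maxima are $1-\beta+\beta f(\mu,\epsilon_2)$ and $f(\mu,\epsilon_3)$. If $a_+=0$, the curve is $y=p^{C_u}x$, and $D\le x-y\le1-p^{C_u}$ with equality at $x=1$.

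So $\delta^*$ is the maximum of $D$ over these curves. Since $D$ decreases in $y$, Lemma~\ref{lem:key} shows that $\delta\ge\delta^*$ is sufficient. Since $D$ is continuous, Lemma~\ref{lem:sharp} shows that it is necessary for the groups and aggregate given there. \qed

\subsection{Theorem~\ref{th:max}}\label{app:max}

Nothing above depends on this subsection. The first term of Equation~\ref{eq:main} is $\dI$, and taking $a_+=C_u$ gives $\dG$. It remains to bound every other term by the larger of these two. Equation~\ref{eq:calibrate} then follows by solving $\dI\le\delta$ for $\tau^*-\tau$.

Let $W\sim N(0,1)$ and $\lambda(u)=\phi(u)/\Phi(-u)=\E[W\mid W>u]$. We use the known bounds $0<\lambda'<1$ \cite{sampford}. They hold because $\lambda'=\lambda(\lambda-u)>0$ and $1-\lambda'=\mathrm{Var}(W\mid W>u)>0$.

For $\nu>0$ and $t\in\R$, put $u=t/\nu-\nu/2$ and $g=1-f$. From $e^t\phi(u+\nu)=\phi(u)$ and completion of the square, we obtain
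\begin{gather}
g(\nu,t)=\Phi(u)+e^t\,\Phi(-u-\nu)=\E\,e^{-\nu(W-u)_+},\label{eq:g}\\
\partial_\nu g=-\phi(u),\qquad \partial_t g=g-\Phi(u),\label{eq:dg}
\end{gather}
where $(\cdot)_+$ denotes the positive part.

\subsubsection{The third term is at most the second}

The function
\[
k(t)=e^{-t/2}g(\nu,t)=e^{-t/2}\,\Phi\Big(\frac t\nu-\frac\nu2\Big)+e^{t/2}\,\Phi\Big(-\frac t\nu-\frac\nu2\Big)
\]
is even. For $t\ge0$ we have $u+\nu\ge-u$, and so
\[
k'(t)=\frac{e^{-t/2}\phi(u)}2\Big[\frac1{\lambda(u+\nu)}-\frac1{\lambda(-u)}\Big]\le0.
\]
Take $\nu=\mu$. Since $|\epsilon_3|\le\epsilon_2$,
\[
g(\mu,\epsilon_3)=\sqrt{\beta e^\epsilon}\;k(\epsilon_3)\ \ge\ \sqrt{\beta e^\epsilon}\;k(\epsilon_2)=\beta\,g(\mu,\epsilon_2).
\]
Equivalently, $f(\mu,\epsilon_3)\le1-\beta+\beta f(\mu,\epsilon_2)$.

\subsubsection{An inequality for the Gaussian curve}

We claim that
\begin{equation}\label{eq:ineq}
-\log g(\nu,t)\le\frac\nu2\,\lambda(-u)\qquad\text{for all } t\ge0.
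\end{equation}
Suppose first that $u\ge0$. Then $u\ge(\lambda(u)-\lambda(-u))/2$, because $\lambda'<1$. Jensen's inequality in Equation~\ref{eq:g} gives
\[
-\frac{\log g}\nu\le\E(W-u)_+=\phi(u)-u\,\Phi(-u)\le\frac{\phi(u)+\lambda(-u)\Phi(-u)}2=\frac{\lambda(-u)}2,
\]
where the last step uses $\phi(u)=\lambda(-u)\Phi(u)$.

Suppose now that $u=-r<0$. Then $\nu/(2r)\ge1$, because $t\ge0$. Jensen's inequality for this power gives
\[
g\ge\big(\E\,e^{-2r(W+r)_+}\big)^{\nu/(2r)}=g(2r,0)^{\nu/(2r)}=\big(2\Phi(-r)\big)^{\nu/(2r)}.
\]
Since $-\log(2\Phi(-r))=\int_0^r\lambda\le r\lambda(r)$, the claim follows.

\subsubsection{The second term is at most the larger delta}

Let $B=-C_u\log p$. For $0<s\le1$, set
\[
\nu=\mu(C_u)\sqrt s,\qquad t=\epsilon+(1-s)B\ge0,\qquad F(s)=(1-s)B-\log g(\nu,t).
\]
At $s=a_+/C_u$ we have $1-\beta+\beta f(\mu,\epsilon_2)=1-e^{-F(s)}$. Also $\dG=1-e^{-F(1)}$ and $\dI=1-e^{-B}$. By Equations~\ref{eq:dg} and~\ref{eq:ineq},
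\[
F'(s)=\frac1g\Big[\frac{\nu\,\phi(u)}{2s}-B\,\Phi(u)\Big]
=\frac{\Phi(u)}{s\,g}\Big[\frac\nu2\,\lambda(-u)-sB\Big]
\ \ge\ \frac{\Phi(u)}{s\,g}\big[F(s)-B\big].
\]
Let $s_0$ maximize $F$ on $[1/C_u,1]$. Either $s_0=1$, or $F'(s_0)\le0$ and hence $F(s_0)\le B$. Thus $F\le\max(B,F(1))$ on this interval, which gives $1-\beta+\beta f(\mu,\epsilon_2)\le\max(\dI,\dG)$. \qed

\end{document}
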